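# PANDORA'S RULE FOR ORDERED FAMILIES OF CORRELATED BOXES

Claude

*Autonomous unpublished manuscript*

We extend Pandora's Rule to search in which opening one box gives information about other, non-identical boxes. The boxes form independent families. Within a family, the rewards are ordered functions of exchangeable signals, better boxes cost no more, the time lag is common, and the number of openings may be limited. For nondegenerate normal rewards with nonnegative correlations, positive costs, and no discounting or limit, we prove the converse. A rule of Pandora's type is optimal in every state, for all means and all scalings of the costs, exactly when the boxes form independent groups with constant variance, correlation and cost. Finally, a single limit shared by three families makes the problem PSPACE-complete, even if only one box must stay closed.

## INTRODUCTION

In Weitzman's problem [1], a searcher holding an initial reward faces $N$ closed boxes. Box $i$ has

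1. a random reward $X_i$ with distribution function $F_i$,
2. a cost $c_i\ge 0$, paid on opening it, and
3. a discount factor $\beta_i\in(0,1]$ for the time lag until its reward is seen.

The searcher opens boxes one at a time and takes the largest reward in hand on stopping. The objective is the expected present value of reward less costs. For independent rewards, Weitzman showed that one reservation price per box determines both the order of search and its end. This is Pandora's Rule.

Ikuta [2] reproved the rule by differentiating the value function with respect to the reward in hand. He also showed that it survives a limit on the number of openings if the functions $\beta_iF_i$ increase as the reservation prices decrease. We show that an ordering of this kind overcomes a more basic obstacle, dependence between the rewards. The leading example is

$$(1)\qquad X_i=\mu_i+\theta_g+\varepsilon_i .$$

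Here $\mu_i$ is the known quality of product $i$ less its price, $\theta_g$ is an unknown taste for its brand $g$, and $\varepsilon_i$ is noise. Opening box $i$ shows only $X_i$, so each opening changes the searcher's opinion of the other products of that brand.

The exact solutions with learning that we know of do not cover (1). DeGroot [3] and Rothschild [4] treat boxes that are identical before search. Adam [5] allows several independent groups of identical boxes, under a condition of falling reservation prices. In the tree models of Keller and Oldale [6] and Zhang [7], a shared component is revealed by an inspection of its own. For arbitrary correlation, [8] and [9] approximate the best fixed order of search.

Ordered distributions also appear in Vishwanath's work on parallel search [10], and in Choi's index rule for families with a common schedule of inspection costs [11]. The reservation prices in that rule are computed before search begins, whereas ours respond to what is learned. Olszewski and Weber [12] and Choi [11] ask which *objectives* admit a Pandora's Rule. We ask which *correlations* do.

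We prove three theorems.

- Theorem 1 gives the optimal strategy, among all adaptive ones, for independent ordered families with exchangeable signals. It covers (1) and nested logit rewards with arbitrary means, when costs and lags are common within each brand or nest.
- Theorem 2 shows that, among undiscounted nondegenerate normal models with nonnegative correlations and positive costs, no others admit such a rule for all means and cost levels.
- Theorem 3 shows that replacing the separate limits of Theorem 1 by one joint limit makes the problem PSPACE-complete.

The next two sections set up the functional equation and state the rule. The three theorems then take one section each.

## FUNCTIONAL EQUATION

Write $a\vee b$ and $a\wedge b$ for the maximum and minimum. Opening box $i$ reveals a signal $S_i$ in a Euclidean space, and its reward is $X_i=\varphi_i(S_i)$, with $E|X_i|<\infty$. A set of boxes, numbered $1,\dots,n$, is an *ordered family* if

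1. the law of $(S_1,\dots,S_n)$ is exchangeable, that is, invariant under permutations,
2. $\varphi_1\ge\dots\ge\varphi_n$ pointwise and $c_1\le\dots\le c_n$, and
3. the boxes have a common discount factor $\beta$.

The boxes are divided into ordered families $g=1,\dots,G$, whose signal vectors are mutually independent. At most $M_g$ boxes of family $g$ may be opened. Taking $M_g$ equal to the size of the family removes the limit.

The signals may be positively or negatively dependent. One example is $X_i=\mu_i+S_i$ with any exchangeable noise and a common cost and lag, the boxes being numbered by decreasing $\mu_i$. Another has continuous marginals $F_1\le\dots\le F_n$ and any exchangeable copula: take $S_i=F_i(X_i)$ and $\varphi_i=F_i^{-1}$. In both, seeing the signal is the same as seeing the reward. A single box is always an ordered family.

A *state* $(L,\omega)$ consists of the set $L$ of closed boxes and the signals $\omega$ seen in each family. Given $\omega$, the unseen signals of a family are again exchangeable. Their law depends on the signals seen in that family, but not on which boxes produced them. We ignore null sets of histories.

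Let $y$ be the largest reward in hand. The optimal value satisfies

$$(2)\qquad v(L,\omega,y)=\max\{y,\ \max_i V_i(L,\omega,y)\},$$

$$(3)\qquad V_i(L,\omega,y)=-c_i+\beta_iE[\,v(L-\{i\},\ \omega S_i,\ y\vee X_i)\mid\omega\,].$$

Here $i$ ranges over the closed boxes whose family has an opening left, and $\omega S_i$ is $\omega$ with $S_i$ added. These equations define $v$ for every real $y$. We omit the state when it is fixed.

When only one family is present, write $u$ and $U_i$ for $v$ and $V_i$. By induction, $u$ is convex and nondecreasing in $y$, with slope at most 1. For $y\ge0$,

$$(4)\qquad 0\le u(y)-y\le\sum_{i\in L}E[(X_i-y)^+\mid\omega].$$

Hence $u(y)-y$ decreases to 0 as $y\to\infty$.

## PANDORA'S RULE

Let $u_g$ be the value of family $g$ alone, in its current state. Its *reservation price* is

$$(5)\qquad h_g=\inf\{y: u_g(y)=y\}\in[-\infty,\infty].$$

A family with no opening left has $h_g=-\infty$. For a family of one box, (5) is Weitzman's reservation price. The *leading box* of a family is its closed box with the smallest number.

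**Selection Rule:** *Open the leading box of a family with the highest reservation price, and then update that family's price.*

**Stopping Rule:** *Stop as soon as the reward in hand is at least the reservation price of every family.*

The difficulty lies inside a family. One might open an inferior box to learn about the family while keeping a better box in reserve. Lemma 1 shows that this never pays.

The families are then combined by a product formula for the derivative of the value. This step is Whittle's argument for bandit superprocesses [13], and the same product appears in [2]. We give it in full, in a form resembling the capped values of [14].

## PROOF OF THE RULE

**THEOREM 1.** For independent ordered families with separate limits $M_g$, the following hold in each state.

(a) A family with an opening left and leading box $k$ has $u(y)=\max\{y,U_k(y)\}$ for all $y$. Thus $u_g$ and $h_g$ are obtained from a stopping problem in which the order of the boxes is fixed.

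(b) If $\Gamma_g$ is the right derivative of $u_g$, then

$$(6)\qquad v(y)=y+\int_y^\infty\Big(1-\prod_{g=1}^G\Gamma_g(t)\Big)\,dt .$$

(c) The Selection Rule and the Stopping Rule are optimal.

**LEMMA 1.** In an ordered family with an opening left and leading box $k$, we have $U_k(y)\ge U_j(y)$ for every closed box $j$ and every $y$.

Proof: Use induction on the number of openings left. Fix $j>k$, and let $(S,S')$ have the conditional law of two unseen signals. Put

$$a=y\vee\varphi_k(S),\qquad a'=y\vee\varphi_j(S),\qquad b=\varphi_j(S'),\qquad b'=\varphi_k(S').$$

Then $a\ge a'$ and $b\le b'$. With one opening left, $U_k-U_j=c_j-c_k+\beta E(a-a')\ge0$.

With two or more openings left, define the random function

$$B(t)=u(L-\{j,k\},\ \omega SS',\ t).$$

It is nondecreasing with slope at most 1, and it is unchanged when $S$ and $S'$ are interchanged.

Suppose that $j$ is opened and shows $S$. By the induction hypothesis, it is then optimal either to stop or to open $k$. Let $A$ be the event, determined by $S$, on which the searcher stops. Then

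$$(7)\qquad U_j=-c_j+\beta E[a';A]-\beta c_kP(A^c)+\beta^2E[B(a'\vee b');A^c].$$

The searcher could instead open $k$, stop on the same set of signals, and otherwise open $j$. Therefore

$$(8)\qquad U_k\ge-c_k+\beta E[a;A]-\beta c_jP(A^c)+\beta^2E[B(a\vee b);A^c].$$

The last terms of (7) and (8) cannot be compared pointwise. However, interchanging $S$ and $S'$ turns $a\vee b$ into $a'\vee b'$, so $EB(a\vee b)=EB(a'\vee b')$. Their difference on $A^c$ is thus the negative of their difference on $A$. It follows that

$$(9)\qquad U_k-U_j\ge(c_j-c_k)(1-\beta P(A^c))+\beta E\big[a-a'-\beta\{B(a\vee b)-B(a'\vee b')\};A\big].$$

Since $a\vee b\le(a'\vee b')+(a-a')$, the expression in braces is at most $a-a'$. Both terms of (9) are therefore nonnegative. □

Proof of Theorem 1: Lemma 1 gives (a).

By convexity and (4), $\Gamma_g$ is the distribution function of a random variable $Z_g$ with values in $[-\infty,\infty)$, and

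$$u_g(y)=y+\int_y^\infty(1-\Gamma_g(t))\,dt=E(y\vee Z_g),\qquad Z_g\le h_g .$$

Take the $Z_g$ independent of one another and of the unseen signals. Let $Z^g$ be the largest of those with index other than $g$, or $-\infty$ if there are none. Denote the right side of (6) by $\bar v(y)$. For every $g$,

$$(10)\qquad \bar v(y)=E(y\vee Z_1\vee\dots\vee Z_G)=E\,u_g(y\vee Z^g).$$

We prove $v=\bar v$ by induction on the total number of openings left. With none left, both equal $y$.

Opening a box $i$ of family $g$ leaves the other families unchanged. Substitute (10), for the next state, into (3) and interchange the expectations. This gives

$$(11)\qquad V_i(y)=E\,U_i(y\vee Z^g)\le E\,u_g(y\vee Z^g)=\bar v(y).$$

Also $y\le\bar v(y)$, so $v\le\bar v$.

If $y\ge\max_gh_g$, then $\bar v(y)=y$, and stopping attains the bound. Otherwise let $g$ have the highest reservation price, and let $k$ be its leading box. Then $y\vee Z^g\le h_g$. By (a) and continuity, $U_k(t)=u_g(t)$ for every real $t\le h_g$. Hence (11) is an equality for $i=k$. This proves (b) and (c). □

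With one box per family, Theorem 1 is Weitzman's theorem. With one family of independent boxes, it gives the case of Ikuta's Proposition 2 in which costs and lags are equal. His proposition also permits some unequal lags and more expensive better boxes, which Theorem 1 does not.

**The normal model.** Consider one family in (1) with $\beta=1$ and limit $M$. Let $\theta\sim N(0,\tau^2)$ and the $\varepsilon_i\sim N(0,\sigma^2)$ be independent, with $\sigma>0$. Put $\alpha_r=\tau^2/(\sigma^2+r\tau^2)$. After the first $r$ boxes, the posterior mean of $\theta$ is

$$\hat\theta_r=\alpha_r\sum_{i\le r}(X_i-\mu_i).$$

The next prediction error $e_r$ is $N(0,\sigma^2(1+\alpha_r))$, and $\hat\theta_{r+1}=\hat\theta_r+\alpha_{r+1}e_r$. Backward induction in (a) gives $u(y)=\hat\theta_r+w_r(y-\hat\theta_r)$, where $w_M(z)=z$ and

$$(12)\qquad w_r(z)=\max\Big\{z,\ -c_{r+1}+E\,w_{r+1}\big((z\vee(\mu_{r+1}+e_r))-\alpha_{r+1}e_r\big)\Big\}.$$

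Consequently

$$(13)\qquad h=\hat\theta_r+\inf\{z:w_r(z)=z\}.$$

The reservation price of a brand is the current estimate of its common component plus a constant, which a one-dimensional recursion supplies in advance.

## NECESSITY FOR NORMAL REWARDS

In this section the rewards have the law $N(\mu,\Sigma)$, and opening a box reveals only its reward. There is no discounting and no limit on openings. Write $\sigma_i^2=\Sigma_{ii}$. Conditional laws are now defined for every history, so no null sets need be excluded.

Following the requirements formulated in [2], call the problem *of Pandora's type* if each state with $L\ne\emptyset$ has a box $k\in L$ such that

$$(14)\qquad v(y)=\max\{y,V_k(y)\}$$

for every $y$ at least as large as the rewards in the opened boxes. Before the first opening, this means every real $y$.

This is a weak requirement. It holds whenever some reservation price rule is optimal in every state, even if its prices depend on all the boxes and all the observations, provided they do not depend on the initial reward.

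**THEOREM 2.** Let $\Sigma$ be positive definite with nonnegative entries. Let box $i$ cost $tc_i$, where $c_i>0$. The following are equivalent.

(a) The problem is of Pandora's type for every $\mu$ and every $t>0$.

(b) For some $t$ with $t\min_ic_i>\sigma_1+\dots+\sigma_N$, the problem is of Pandora's type for every $\mu$.

(c) The boxes divide into mutually independent groups, in each of which the variances are equal, the pairwise correlations are equal, and the costs are equal.

In the two lemmas, the factor $t$ is absorbed into the costs.

**LEMMA 2.** Consider two boxes with positive costs and correlation $\rho\in(0,1)$. Suppose that, for every $(\mu_1,\mu_2)$, some $k$ satisfies (14) for all real $y$ before the first opening. Then $\sigma_1=\sigma_2$ and $c_1=c_2$.

Proof: We first find means at which both boxes satisfy (14). Fix $\mu_2=0$, and let $C_k$ be the set of $\mu_1$ for which $k$ satisfies (14). The sets $C_1$ and $C_2$ cover the line, and they are closed by continuity. As $\mu_1\to\infty$,

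$$V_1(0)\ge\mu_1-c_1,\qquad V_2(0)\le-c_2+E\max\{0,X_2,X_1-c_1\}=\mu_1-c_1-c_2+o(1).$$

Thus large $\mu_1$ lie outside $C_2$. By symmetry and translation, very negative $\mu_1$ lie outside $C_1$. Both sets are therefore nonempty, and since the line is connected they meet. At a common point, $V_1(y)=V_2(y)$ for all $y<\mu_1-c_1$, because $v(y)>y$ there.

Comparing with the strategy that always opens both boxes, we have

$$(15)\qquad V_1(y)=E(y\vee X_1\vee X_2)-c_1-c_2+\Delta_1(y),$$

$$\Delta_1(y)=E\big(c_2-E[(X_2-(y\vee X_1))^+\mid X_1]\big)^+,$$

and likewise with the indices interchanged. So $\Delta_1'=\Delta_2'$ on a left half-line.

Put $\xi_i=(X_i-\mu_i)/\sigma_i$ and $y_i=(y-\mu_i)/\sigma_i$. With $\xi$ standard normal, define $\zeta_i$ by

$$E\big(\sqrt{1-\rho^2}\,\xi-\zeta_i\big)^+=c_i/\sigma_i .$$

Then $E[(X_2-y)^+\mid X_1]<c_2$ exactly when $\rho\xi_1<y_2-\zeta_2$. Let $\Psi(p,q)=P(\xi_1<p,\ \xi_2>q)$. Differentiation under the expectation gives

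$$(16)\qquad \Delta_1'(y)=\Psi\Big(y_1\wedge\frac{y_2-\zeta_2}{\rho},\ y_2\Big),\qquad \Delta_2'(y)=\Psi\Big(y_2\wedge\frac{y_1-\zeta_1}{\rho},\ y_1\Big).$$

For sufficiently negative $y$, the two minima agree with affine functions $p_1(y)$ and $p_2(y)$. Their slopes are at least $1/(\rho\sigma_2)$ and $1/(\rho\sigma_1)$, respectively. The function $\Psi$ is real analytic, so the identity

$$(17)\qquad \Psi(p_1(y),y_2)=\Psi(p_2(y),y_1)$$

extends from a half-line to all real $y$.

Now let $y\to+\infty$. Conditional on $\xi_2>y_2$, the excess $\xi_2-y_2$ tends to 0 in probability. The variable $\xi_1-\rho\xi_2$ is independent of $\xi_2$, and $p_1(y)-\rho y_2\to\infty$. Hence the left side of (17) is asymptotic to $P(\xi>y_2)$. Likewise the right side is asymptotic to $P(\xi>y_1)$.

The ratio of these normal tails tends to 1 only if the affine functions $y_1$ and $y_2$ coincide. Hence $\sigma_1=\sigma_2$. Since $\rho<1$, it follows that $p_1=(y_1-\zeta_2)/\rho$ and $p_2=(y_1-\zeta_1)/\rho$. As $\Psi$ is strictly increasing in $p$, (17) gives $\zeta_1=\zeta_2$, and so $c_1=c_2$. □

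A box with a very low mean may still be opened for its information. The bound in (b) rules this out and lets us remove boxes.

**LEMMA 3.** Suppose that every cost exceeds $\sum_i\sigma_i$ and that the problem is of Pandora's type for every $\mu$. Then the same is true after any box $l$ is removed.

Proof: Fix the other means and put $\mu_l=-r$. Write $v^r,V_i^r$ for the full problem in states where $l$ is closed, and $v,V_i$ for the problem without $l$. Let $L$ be the set of other closed boxes. Their conditional law does not depend on $r$.

With all expectations conditional on the state,

$$V_l^r(y)\le-c_l+E\max\{y,\ X_l,\ \max_{i\in L}(X_i-c_i)\}.$$

Conditional standard deviations are at most $\sigma_i$, and $v(y)\ge\max\{y,\max_{i\in L}(EX_i-c_i)\}$. Hence

$$(18)\qquad \limsup_{r\to\infty}V_l^r(y)\le-c_l+v(y)+\sum_i\sigma_i<v(y).$$

For $r\ge0$, the value $v^r$ lies between $y$ and the expected maximum of $y$ and all closed rewards at $r=0$. Induction on $|L|$, using dominated convergence and (18), now gives $V_i^r\to V_i$ for $i\in L$ and $v^r\to v$.

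In a given state, let $r\to\infty$ along a sequence on which the box $k$ in (14) is constant. If $k\ne l$, then (14) passes to the limit. If $k=l$, then (18) forces $v(y)=y$ for all the relevant $y$, and any remaining box satisfies (14). □

Proof of Theorem 2: Under (c), each group is an ordered family with $S_i=X_i-\mu_i$. So Theorem 1 gives (a), which implies (b).

Assume (b). By Lemma 3 we may restrict attention to any subset of the boxes. Lemma 2 then shows that positively correlated boxes have equal variances and equal costs.

Take three boxes with at least two positive correlations, and remove all the others. Their variances are equal. Number them so that $\rho_{12}\ge\rho_{13}\ge\rho_{23}\ge0$, where $\rho_{13}>0$.

Consider the state in which box 3 has been opened and $X_3=\mu_3$. Boxes 1 and 2 have conditional means $\mu_1$ and $\mu_2$. Up to a common factor, their conditional variances are $1-\rho_{13}^2$ and $1-\rho_{23}^2$, and their covariance is $\rho_{12}-\rho_{13}\rho_{23}>0$.

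This two-box problem does not depend on $\mu_3$, and one of its boxes satisfies (14) for all $y\ge\mu_3$. Letting $\mu_3\to-\infty$, we see that one of them satisfies (14) for all $y$. Lemma 2 gives $\rho_{13}=\rho_{23}$. Opening box 2 instead leaves the covariance $\rho_{13}-\rho_{12}\rho_{23}>0$, and the same argument gives $\rho_{12}=\rho_{23}$.

Thus two positive correlations in a triple force all three to be equal. So $\Sigma_{ij}>0$ is an equivalence relation, and variances, correlations and costs are constant on each class. Different classes are uncorrelated and hence independent. This is (c). □

We do not classify normal models with negative correlations.

## PROBLEM OF ONE LIMIT ON ALL THE BOXES

Theorem 1 solves the problem of opening at most $M$ of $N$ boxes when they form a single ordered family. We now show that two boxes outside the family are enough to make it intractable.

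With independent rewards, no costs and no discounting, this problem is known as adaptive ProbeMax. Segev and Singla [15] give an approximation scheme for it and record the belief that its exact solution is hard. Our concern is with instances very close to the solved cases: the limit excludes only one box, and the ordering fails for only two.

**THEOREM 3.** Consider $N$ independent boxes with finitely many nonnegative rational rewards and rational probabilities. There are no costs or discounting, and the initial reward is 0. It is PSPACE-complete to decide whether the optimal value with at most $N-1$ openings reaches a given rational number. This holds even when $F_1\le F_2\le\dots\le F_{N-2}$.

We reduce from the truth of quantified Boolean formulas in 3-conjunctive normal form, which is PSPACE-complete [16]. Chance plays the universal variables, as in games against nature [17]. The covering payoffs below resemble those of min-sum set cover [18].

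Every constant in $O(\cdot)$ is uniform over strategies and at most exponential in a polynomial of the formula's length. A parameter that must be small enough can therefore be written with polynomially many digits. It suffices to consider deterministic strategies.

An *elimination game* has $n$ candidates, positive probabilities $f(0),\dots,f(T)$, and payoffs $\pi_\ell(x)\ge0$ with $\pi_\ell(T-1)=\pi_\ell(T)=0$. In each of $n-1$ rounds, the player discards one candidate and then sees an independent draw from $f$. Let $Y_t$ be the largest of the first $t$ draws, with $Y_0=0$. The player receives $\pi_\ell(Y_{n-1})$, where $\ell$ is the surviving candidate.

**LEMMA 4.** From a quantified formula one can compute, in polynomial time, an elimination game and rationals $R$ and $\gamma>0$ with the following property. The value of the game is at least $R+\gamma$ if the formula is true, and at most $R-\gamma$ if it is false.

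Proof: Give each clause, with literals $l_1,l_2,l_3$, two new innermost existential variables $s,s'$. Let $Q$ be the sum over the clauses of $(l_1+l_2+l_3-1-s-s')^2$. List the variables as $z_1,\dots,z_m$ in quantifier order. We may assume that $z_1$ is existential. The formula is true exactly when the existential player can force $Q(z)=0$.

Use the identities $z^2=z$, $-z=\bar z-1$ and $-zz'=z\bar z'-z$. They write $Q$ as a constant plus a nonnegative combination of literals and of products of two literals in different variables.

The candidates are the $2m$ literals and one dummy, so $n=2m+1$. The possible draws are *ordinary levels* $o_0<\dots<o_{2m}$ and *tests* lying above $o_0$, all numbered $0,\dots,T$ in increasing order. Each test has probability $\epsilon$. The ordinary levels share the remaining probability equally and pay nothing. A test $x$ carries a set $C_x$ and a weight $w_x$. It pays $w_x$ if the survivor is in $C_x$, and 0 otherwise. The two highest levels are tests of weight 0.

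Let $\rho_x$ be the fraction of ordinary levels below $x$, and let $L_t$ be the set of candidates left after $t$ discards. Two or more tests are drawn with probability $O(\epsilon^2)$. If a single test $x$ is drawn, in round $t$, it pays only when all the other draws are lower. The player then does best to preserve a member of $C_x\cap L_t$. So the value of the game is $\epsilon\max J+O(\epsilon^2)$, where

$$(19)\qquad J=E\sum_{t=1}^{2m}\sum_xw_x\,\rho_x^{\,2m-t}\,I(Y_{t-1}<x)\,I(C_x\cap L_t\ne\emptyset).$$

In (19) the draws are uniform on the ordinary levels, and $I$ denotes an indicator.

Call a test *high* if it lies above $o_{2m}$. A high test contributes its weight once for each round in which $L_t$ meets its set. We use three kinds of tests.

*Tests that fix the schedule.* For each $k$, use high tests $\{z_k\}$ and $\{\bar z_k\}$ of weight $k\Lambda$, and a high test $\{z_k,\bar z_k\}$ of weight $m\Lambda$. Give the dummy a high test of weight $(2m+1)\Lambda$.

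Discarding the first literal of $z_k$ loses $k\Lambda$ per round, and discarding the second loses a further $(m+k)\Lambda$. After $t$ discards, the loss per round is $\Lambda$ times a sum of $t$ distinct positive integers. It is minimal in every round exactly when, for each $k$, one literal of $z_k$ is discarded in round $k$ and the other in round $m+k$.

Call such play *regular*. Any other play loses at least $\Lambda$ more. Choose $\Lambda$ larger than the greatest possible total from the tests still to be defined. Then a strategy is improved by switching to regular play at its first irregular move, so we consider only regular strategies.

Declare true the literal of $z_k$ that is kept in round $k$. A literal $l$ of $z_k$, regarded as 0 or 1, then lies in $L_t$ exactly for $t\le k-1+ml$.

*Tests that evaluate $Q$.* The high test $\{\bar l\}$ of weight $1/m$ contributes a constant minus $l$. Let $l,l'$ be literals of $z_k,z_{k'}$ with $k<k'$. The high test $\{l,l'\}$ of weight 1 contributes

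$$k'-1+ml'+(m+k-k')\,l\,(1-l').$$

Its linear terms can be cancelled by single-literal tests. What remains is a constant minus a positive multiple of $ll'$. Suitable weights therefore give a total of a constant minus $Q(z)$.

*Tests that impose the universal variables.* For each universal $z_k$, place a test $x$ between $o_{2k-1}$ and $o_{2k}$, with set $\{z_k\}$ and weight $2/(m\rho_x^{2m-k})$. Add a high test $\{\bar z_k\}$ of weight $1/m$. Put $I_k=I(Y_{k-1}<x)$.

For $t\ge k$, the probability that $Y_{t-1}<x$, given the first $k-1$ draws, is $I_k\rho_x^{t-k}$. Up to constants, the two tests therefore contribute the expectation of

$$2I_kz_k-z_k=I_k-|z_k-I_k|.$$

The expectation of $I_k$ does not depend on the strategy. Altogether, for a constant $J_0$ computable in polynomial time,

$$(20)\qquad J=J_0-E\Big[Q(z)+\sum_{k\ \mathrm{universal}}|z_k-I_k|\Big].$$

If the formula is true, the player sets $z_k=I_k$ at the universal variables and follows a winning strategy at the others. This gives $J=J_0$.

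Suppose the formula is false, and fix a strategy. For $k=2,\dots,m$, choose draw $k-1$ from $\{o_{2k-1},o_{2k}\}$. When $z_k$ is universal, choose it so that $I_k$ is the reply of a winning universal strategy to $z_1,\dots,z_{k-1}$. Along this history either some universal $z_k$ differs from $I_k$, or $Q(z)\ge1$. The history has probability at least $n^{-m}$, so $J\le J_0-n^{-m}$.

For small $\epsilon$, take $R=\epsilon(J_0-n^{-m}/2)$ and $\gamma=\epsilon n^{-m}/4$. □

Proof of Theorem 3: Depth-first evaluation of the functional equation uses polynomial space. For hardness, take the game of Lemma 4, and let $F$ be the distribution function of $f$. Let $\eta>0$ be small, and put $\lambda=\eta^2$ and $\delta=\eta^3$.

*The boxes.* Choose $K$ larger than every payoff. Put

$$d_i(x)=K+\pi_i(x+1)-\pi_i(x)\quad(0\le x\le T-2),\qquad d_i(T-1)=0.$$

Then $0\le d_i(x)\le2K$, and for every integer $y\in[0,T]$,

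$$(21)\qquad \sum_{x=y}^{T-1}d_i(x)=K(T-1-y)^+-\pi_i(y).$$

Each candidate $i$ becomes an *ordered box*, whose rewards are multiples of $1/2$ in $[0,T]$. For integers $0\le x<T$, let

$$(22)\qquad F_i(x+\tfrac12)=F(x)-2\delta K(n-i),\qquad F_i(x)=F_i(x+\tfrac12)-\delta d_i(x).$$

For small $\delta$, these are distribution functions within $O(\delta)$ of $F$, and $F_1\le\dots\le F_n$.

On the same grid, let $\chi(w)=-1$ at integers below $T$, let $\chi(w)=1$ at non-integers below $T-1$, and let $\chi(T-\frac12)=\chi(T)=0$. Add two *extra boxes* $b$ and $b'$, with rewards on the grid or equal to $T+1$. For grid points $w<T$, let

$$P(X_b>w)=20\eta(T-w),\qquad P(X_{b'}>w)=P(X_b>w)+2\eta\big(\chi(w)-\chi(w+\tfrac12)\big).$$

Both expressions decrease in $w$, and each extra box is at least $T$ with probability $p=10\eta$. Let each equal $T+1$ with probability $\lambda$. Summing over the grid gives, for grid points $w\le T$,

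$$(23)\qquad E\big(w\vee(X_{b'}\wedge T)\big)-E\big(w\vee(X_b\wedge T)\big)=\eta\chi(w).$$

There are $N=n+2$ boxes and $n+1$ openings.

*Proper strategies.* Call a strategy *proper* if

1. it uses every opening,
2. once $y\ge T$, it opens the extra boxes before any further ordered box, and
3. it never opens a second extra box while $y<T$.

Some optimal strategy is proper. The first two conditions cost nothing. For the third, suppose that $y<T$ and one extra box is open. Opening all the remaining ordered boxes loses only $O(\eta)$ against opening every box.

Opening the second extra box instead leaves an ordered box closed. With probability at least $\frac12(\min_xf(x)/2)^n$, all the boxes opened from now on show 0 while the closed one holds $T$. The loss on that event is at least $1/2$. For small $\eta$, this choice is worse.

*The value of a proper strategy.* Let $e$ be the first extra box opened, and let $W$ be the largest of all $n$ ordered rewards, seen or not. The final reward, truncated at $T$, equals $W\vee(X_e\wedge T)$. Indeed, if it is below $T$, exactly the ordered boxes and $e$ have been opened. Otherwise, one of these was the first to reach $T$.

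Let $H$ be the event that $X_e\le T$ and the other extra box stays closed. The reward $T+1$ is obtained with probability $2\lambda-\lambda^2-\lambda P(H)$. The choice of $e$ depends only on ordered rewards. So (23) shows that the value of the strategy is

$$(24)\qquad C_0+\eta E[\chi(W);\,e=b']-\lambda P(H).$$

Here and below, $C_0,C_1,C_2$ are independent of the strategy and computable in polynomial time.

Let $D$ be the event that all the ordered boxes are opened before $e$. Then

$$(25)\qquad P(H)=(1-f(T))^{n-1}(1-p)+(p-\lambda)P(D)+O(\delta).$$

To see this, replace every $F_i$ by $F$, which changes probabilities by $O(\delta)$. The ordered rewards, in order of opening, become independent draws from $f$. Both $D$ and $H$ require the first $n-1$ of them to be below $T$. Given such draws, $H$ occurs on $D$ exactly when $X_e\le T$, which has probability $1-\lambda$. It occurs off $D$ exactly when $X_e<T$, which has probability $1-p$. This gives (25).

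List the ordered boxes opened before $e$ in their order of opening, followed by the other ordered boxes in numerical order. Let $\ell$ be the last in the list, and let $Y$ be the largest of the other $n-1$ rewards. Discarding candidates in this order is a strategy for the elimination game. Call its expected payoff $\Pi$.

The first $n-1$ rewards in the list determine $D$, and off $D$ they determine $e$. Given these rewards, if $Y$ is an integer, then $W$ is a non-integer with probability $O(\delta)$. In that case the conditional mean of $\chi(W)$ is 0 for $Y=T$, and at most $-f(0)+O(\delta)<0$ for $Y<T$. Hence

$$(26)\qquad E[\chi(W);\,e=b']\le P(Y\notin\mathbb Z,\ W\notin\mathbb Z)+O(\delta)P(D).$$

By (21) and (22), and because the law of $Y_{n-1}$ in the game does not depend on the strategy,

$$(27)\qquad \begin{aligned}P(Y\notin\mathbb Z,\ W\notin\mathbb Z)&=P(W\notin\mathbb Z)-\delta E\Big[\sum_{x=Y}^{T-1}d_\ell(x);\ Y\in\mathbb Z\Big]\\&=C_1+\delta\Pi+O(\delta^2).\end{aligned}$$

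Substitute (25)–(27) into (24). The coefficient of $P(D)$ is $O(\eta^4)-\eta^2(10\eta-\eta^2)$, which is negative for small $\eta$. So every proper strategy has value at most

$$(28)\qquad C_2+\eta\delta\,\Pi+O(\eta^2\delta).$$

*Attaining the bound.* Open ordered boxes in the order in which an optimal game strategy discards candidates, continuing in any order after a non-integer reward. Turn to the extra boxes if $T$ appears. Suppose that $n-1$ ordered boxes have been opened and $Y<T$. If $Y$ is an integer, open $b$ and finish properly. Otherwise open the last ordered box, and then open $b'$ if $W$ is a non-integer and $b$ if it is an integer.

For this strategy, (26) is an equality without its last term, and $P(D)=O(\delta)$. Its induced game strategy departs from the optimal one only after $T$ is drawn, when all payoffs vanish. It therefore attains (28) with $\Pi$ equal to the value of the game.

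Choose $\eta$ so small that the error in (28) is less than $\eta\delta\gamma$. The optimal search value then reaches $C_2+\eta\delta R$ exactly when the formula is true. □
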